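\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{dff}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\K}{\mathbf{K}}\newcommand{\I}{\mathbf{I}}
\newcommand{\D}{\mathbf{D}}\newcommand{\E}{\mathbf{E}}
\newcommand{\m}{\mathbf{m}}\newcommand{\bb}{\mathbf{bb}}
\newcommand{\ch}{\mathcal{H}}\newcommand{\Un}{\mathcal{U}}
\newcommand{\N}{\mathbb{N}}\newcommand{\IS}{\Sigma^\infty}
\newcommand{\lea}{<^+}\newcommand{\gea}{>^+}
\newcommand{\lem}{\stackrel{\ast}{<}}
\newcommand{\pre}{{\upharpoonright}}

\begin{document}
\title{The Number of Outliers in Dynamics\\ with Finite Halting Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count outliers on aperiodic orbits of continuous dynamics that have finite mutual information with the halting sequence. Epstein showed that, almost surely, $2^n$ of the first $2^m$ states have randomness deficiency at least $m-n-O(\log m)$. We determine the worst case error term to within $O(\log(\rho(m)+b))$, with matching examples for the uniform measure. Here $b$ bounds the halting information of the orbit and $\rho$ is an inverse busy beaver function. In particular, the fraction of states above any fixed deficiency is almost surely at least $2^{-(1+o(1))\rho(m)}$, which decays more slowly than any computable rate. We construct an uncomputable system in this class whose fraction of outliers does decay at this rate.
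\end{abstract}

\section{Introduction}

Algorithmic information theory scores an observation $\alpha\in\IS$ against a probability $\mu$ by the randomness deficiency
$$\D(\alpha|\mu)=\sup_\ell\big(-\log\mu(\alpha\pre\ell)-\K(\alpha\pre\ell\,|\,\langle\mu\rangle)\big),$$
where $\K$ is prefix complexity and $\alpha\pre\ell$ is the prefix of length $\ell$. Observations with high scores are outliers. This paper asks how many outliers a dynamical system must visit.

A dynamical system $(\lambda,\delta)$ has a starting probability $\lambda$ and a continuous map $\delta:\IS\to\IS$. Neither has to be computable. Throughout, $\lambda$-almost every starting state is assumed to be aperiodic, meaning that no state repeats in its orbit. The main theorem of Epstein \cite[Theorem 4]{Eps22b} concerns systems whose mutual information $\I((\lambda,\delta):\ch)$ with the halting sequence is finite. It says that for computable $\mu$, almost every starting state $\alpha$, and all $n<m$, at least $2^n$ of the first $2^m$ states $\beta$ satisfy
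\begin{equation}\label{eq:old}
\D(\beta|\mu)>m-n-d\log m-s_\alpha .
\end{equation}
Here $d$ is an unspecified constant, and $\E[s_\alpha-O(\log s_\alpha)]<\I((\lambda,\delta):\ch)+O(\log\K(\mu))$.

We find what should stand in place of $d\log m$. Let $\omega_r$ be the first $r$ bits of the halting probability $\Omega$, and let $\rho(m)$ be the number of leading bits of $\Omega$ that are correct after $m$ stages of its enumeration. The function $\rho$ tends to infinity more slowly than every computable nondecreasing unbounded function. Let
$$\theta(m,\mu)=\big\lceil\log\min\{m,\K(m,\mu|\ch)\}\big\rceil .$$
For a fixed computable $\mu$ this is at most $\log\log m+O(1)$. For uncomputable $\mu$ it is $\lceil\log m\rceil$, and an encoding $\langle\mu\rangle$ serves as an oracle in $\D$.

\medskip\noindent\textbf{Theorem.} \textit{There is a constant $d$ with the following property. If $\I((\lambda,\delta):\ch)<\infty$, then $\lambda$-a.e.\ $\alpha$ has an integer $b_\alpha\geq2$ such that, for every probability $\mu$ and all $n<m$, at least $2^n$ of the first $2^m$ states $\beta$ satisfy
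$$\D(\beta|\mu)>u-\K(u,\omega_r)-d\log r,\qquad u=m-\max\{n,\theta(m,\mu)\},\quad r=\rho(m)+b_\alpha .$$
Moreover $\E_{\alpha\sim\lambda}[2^{b_\alpha}]=O(2^{\I((\lambda,\delta):\ch)})$.}
\medskip

For $n\geq\theta(m,\mu)$, the loss from $m-n$ is thus at most $\K(m-n)+\rho(m)+b_\alpha+O(\log r)$. When $m-n$ is fixed, the length of the orbit enters only through $\rho(m)$. The theorem also gives \eqref{eq:old} for every $d>1$, and we show that $d=1$ fails. Up to the term $d\log r$, the new bound is optimal for all values of the parameters.

\medskip\noindent\textbf{Theorem.} \textit{Let $\mu$ be the uniform measure, $n<m$, $b\geq2$, $r=\rho(m)+b$, and $u$ as above. There is a system, depending on $m,n,b$, with halting information at most $b+O(\log r)$, in which fewer than $2^n$ of the first $2^m$ states have deficiency above $\max\{0,u-\K(u,\omega_r)\}+O(\log r)$.}
\medskip

The improvement is easiest to see at a fixed level of deficiency. Inequality \eqref{eq:old} guarantees that a fraction of order $m^{-d}$ of the first $2^m$ states exceeds that level. We raise this to $2^{-\rho(m)-O(\log\rho(m))}$. We also give a single system with finite halting information in which the fraction, for the uniform measure, is $2^{-\rho(m)\pm O(\log\rho(m))}$. So outliers can have frequency zero, but their frequency cannot go to zero at a computable rate.

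Outliers were shown to occur in sampling methods in \cite{Eps21}. A positive frequency, of order at least $2^{-k-\K(k)}$ at level $k$, has been obtained under additional structure. This was done in \cite{Eps22a} for ergodic maps that preserve a computable nonatomic measure, and in \cite{Eps23a} for computable flows on a unit time interval. Our example shows that positive frequency does not extend to the setting of \cite{Eps22b}. For the single largest outlier, \cite[Theorem 1]{Eps23b} states the bound $m-\K(m)-O(1)$, which would be slightly better than our case $n=0$. That statement is too strong, and Remark \ref{rmk:reals} gives a counterexample.

The lower bound builds on two known ideas. The first is to choose a set at random and show that a sample which misses it can be compressed \cite{EL11,Lev16,Eps21,Eps22b}. The second is to cut infinite sequences at a busy beaver length \cite{Eps21,Eps23b}. What is new is that our set is described without $m$. We pass to a much longer part of the orbit, whose length costs only about $\rho(m)$ bits. We then use one coloring for all initial segments of that part, so that $m$ is paid for only inside a large deviation estimate. The matching examples, in Section \ref{sec:few}, are orbits that converge to a random fixed point. Section \ref{sec:ip} gives a consequence of the Independence Postulate.

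\section{Conventions}

We write $\Sigma=\{0,1\}$, and $\Sigma^*$ and $\IS$ for the finite and infinite strings. Logarithms are binary and $0\in\N$. The length of $x$ is $\|x\|$, and $[A]$ is the indicator of $A$. The relations $\lea$ and $\gea$ hold up to an additive constant, and $\lem$ up to a multiplicative constant. Unless we say otherwise, constants depend only on the universal prefix free machine $U$.

Let $\m(x|y)=2^{-\K(x|y)}$, where $y$ may be finite or infinite. We use the coding theorem in the following form. If $f(x,y)\geq0$ is lower semicomputable, then there is a constant $c_f$ such that $f(x,y)\leq c_f\m(x|y)$ for all $x$ and all $y$ with $\sum_xf(x,y)\leq1$. The halting sequence is $\ch$. For finite objects, $\I(x:y)=\K(x)+\K(y)-\K(x,y)$ and $\I(x;\ch)=\K(x)-\K(x|\ch)$.

For a probability $\mu$ over $\IS$, we write $\mu(x)$ for $\mu(x\IS)$. An encoding $\langle\mu\rangle$ is a finite or infinite program that computes these values to any precision. Each $\mu$ used in $\D(\cdot|\mu)$ comes with a fixed encoding. For computable $\mu$ this is a shortest program, and it stands for $\mu$ in complexity terms. For uncomputable $\mu$ it is arbitrary, and we put $\K(m,\mu|\ch)=\infty$. The empty prefix shows that $\D(\alpha|\mu)\gea0$. The uniform measure is $\Un$. With $\theta$ as in the introduction, $0\leq\theta(m,\mu)\leq\lceil\log m\rceil<m$ for $m\geq1$.

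\section{Lists of Strings}

A program $p$ \emph{halts by stage} $t$ if $\|p\|\leq t$ and $U(p)$ halts in fewer than $t$ steps. An \emph{$\ell$-sample} is a finite list of distinct strings of length $\ell$. A \emph{coloring} is a map $h:\Sigma^\ell\to\Sigma^v$. For $a\geq3$, a sample is \emph{$a$-poor} in a color $\kappa\in\Sigma^v$ if it has at least $2^{v+a}$ entries, and fewer than $2^{a-1}$ of its first $2^{v+a}$ entries have color $\kappa$. Note that the algorithm in the next lemma is given neither $a$ nor a measure.

\begin{lmm}\label{lmm:color}
From $\ell,t,v\in\N$ one can compute a coloring $h:\Sigma^\ell\to\Sigma^v$ and a set $F$ of at least $2^{v-1}$ colors with the following property. If an $\ell$-sample $x$ has a shortest program that halts by stage $t$, and $x$ is $a$-poor in $\kappa\in F$, then
$$2^{a-3}-a\lea\I(x;\ch)+\K(\ell,t,v,\kappa|\ch).$$
\end{lmm}
\begin{proof}
For an $\ell$-sample $x$, let $Q(x)$ be the sum of $2^{-\|p\|}$ over programs $p$ for $x$ that halt by stage $t$. Then $Q$ has finite support and total mass at most $1$, and its table is computable from $\ell,t$. Put
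$$\phi_{h,\kappa}(x)=\sum_{a\geq3}[x\text{ is $a$-poor in }\kappa]\,2^{2^{a-3}-a},\qquad
\Phi(h,\kappa)=\sum_xQ(x)\phi_{h,\kappa}(x).$$
Both are finite sums of rationals.

Choose $h$ uniformly at random. The number of occurrences of $\kappa$ among $2^{v+a}$ distinct strings is binomial with mean $2^a$. By the Chernoff bound, it is below $2^{a-1}$ with probability at most $e^{-2^a/8}\leq2^{-2^{a-3}}$. Hence $\E[\Phi(h,\kappa)]\leq1$ for every $\kappa$.

Now let $h$ be the first coloring with $\sum_\kappa\Phi(h,\kappa)\leq2^v$, and let $F=\{\kappa:\Phi(h,\kappa)\leq2\}$. Then $|F|\geq2^{v-1}$. For $\kappa\in F$, the coding theorem applies to $Q\phi_{h,\kappa}/2$. A sample $x$ as in the statement has $Q(x)\geq2^{-\K(x)}$, so
$$\K(x|\ell,t,v,\kappa)\lea\K(x)-(2^{a-3}-a).$$
The lemma follows from $\K(x|\ch)\lea\K(\ell,t,v,\kappa|\ch)+\K(x|\ell,t,v,\kappa)$.
\end{proof}

\begin{lmm}\label{lmm:light}
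Let $h$ and $F$ be as in Lemma \ref{lmm:color}, and let $\mu$ be a probability over $\IS$. From $\ell,t,v,\langle\mu\rangle$ one can compute a color $\kappa\in F$ such that every $\beta\in\IS$ with $h(\beta\pre\ell)=\kappa$ has $\D(\beta|\mu)\gea v-\K(\ell,t,v)$.
\end{lmm}
\begin{proof}
The color classes are disjoint, so some color in $F$ has a class of $\mu$-measure at most $2^{1-v}$. A search therefore finds $\kappa\in F$ whose class has measure below $2^{2-v}$. Apply the coding theorem to the function $2^{v-2}\mu(y)[h(y)=\kappa]$ of $y\in\Sigma^\ell$. For $y$ of color $\kappa$ with $\mu(y)>0$, this gives
$$\K(y|\langle\mu\rangle)\lea\K(\ell,t,v)-\log\mu(y)-v.$$
If $\mu(y)=0$, every extension of $y$ has infinite deficiency.
\end{proof}

\section{The Halting Probability}

Let $\Omega$ be the sum of $2^{-\|p\|}$ over all halting programs, and $\Omega_t$ the sum over those that halt by stage $t$. Let $\omega_r$ be the first $r$ bits of $\Omega$. By \cite{Cha75}, $\Omega$ is irrational, $\K(\omega_r)\gea r$, and $\K(\omega_r|r,\ch)=O(1)$. Define
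$$\bb(r)=\min\{t:\Omega_t\geq0.\omega_r\},\qquad\rho(m)=\max\{r:\bb(r)\leq m\}.$$
Both functions are finite, nondecreasing and unbounded, and $\bb(0)=0$. The number $\bb(r)$ is computable from $\omega_r$. If $t\geq\bb(r)$, then $\Omega-\Omega_t<2^{-r}$, and the binary expansion of $\Omega_t$, padded with zeros, begins with $\omega_r$.

The following is a form of the known connection between busy beavers and the convergence of $\Omega$; see \cite{BS11}.

\begin{prp}\label{prp:rho}
We have $\min_{j\geq m}\K(j)=\rho(m)\pm O(\log(\rho(m)+2))$. If $f:\N\to\N$ is computable, nondecreasing and unbounded, then $\rho(m)=O(\log(f(m)+2))$, with a constant depending on $f$.
\end{prp}
\begin{proof}
Let $\rho=\rho(m)$. The number $\bb(\rho+1)$ exceeds $m$ and is computable from $\omega_{\rho+1}$. Conversely, $\omega_\rho$ is computable from $\rho$ and any $j\geq m$, so $\rho\lea\K(j)+\K(\rho)$. For the second claim, the least $j$ with $f(j)>f(m)$ exceeds $m$ and has complexity $O(\log(f(m)+2))$.
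\end{proof}

The next lemma says that $b$ bits of advice are enough to advance $b$ places on the busy beaver scale, by a total function.

\begin{lmm}\label{lmm:fast}
Let $m\geq1$, $b\geq2$ and $r=\rho(m)+b$. There is a total computable strictly increasing $g:\N\to\N$ with $g(0)=0$, $\K(g)\leq b+O(\log r)$, and $g(i)\geq\bb(r)$ for all $i\geq m$.
\end{lmm}
\begin{proof}
Let $\rho=\rho(m)$ and write $\omega_r=\omega_\rho\sigma$, where $\|\sigma\|=b$. Let $y_i$ be the first $\rho$ bits of $\Omega_i$, and let $G(i)$ be the least $t$ with $\Omega_t\geq0.y_i\sigma$. This is defined for all $i$, because $0.y_i\sigma\leq0.\omega_r<\Omega$. For $i\geq m$ we have $y_i=\omega_\rho$, so $G(i)=\bb(r)$. Put $g(0)=0$ and $g(i)=g(i-1)+G(i)+1$. A program for $g$ needs only $\rho$ and $\sigma$.
\end{proof}

\section{Sequences of Infinite Strings}

\begin{dff}[\cite{Lev74}]
For $\alpha,\beta\in\IS$, let $\I(\alpha:\beta)=\log\sum_{x,y\in\Sigma^*}\m(x|\alpha)\m(y|\beta)2^{\I(x:y)}$.
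\end{dff}

Finite and countable tuples of infinite strings are encoded by interleaving.

\begin{lmm}[\cite{Lev74,Ver19}]\label{lmm:cons}
We have $\I(\alpha:\ch)\gea0$ and $\I(0^\infty:\ch)=O(1)$, and the following hold.
\begin{enumerate}
\item[(a)] $\I(x;\ch)\lea\I(\alpha:\ch)+\K(x|\alpha)$.
\item[(b)] $\I(f(\alpha):\ch)\lea\I(\alpha:\ch)+\K(f)$ for a computable operator $f$ with $f(\alpha)\in\IS$.
\item[(c)] If $\zeta=\langle\langle\lambda\rangle,\zeta'\rangle$ for a probability $\lambda$, then $\E_{\alpha\sim\lambda}\big[2^{\I(\langle\zeta,\alpha\rangle:\ch)}\big]\lem2^{\I(\zeta:\ch)}$. In particular, $\E_{\alpha\sim\Un}\big[2^{\I(\alpha:\ch)}\big]=O(1)$.
\end{enumerate}
\end{lmm}

Part (a) comes from the term $y=x$ in the definition. Part (b) comes from $\K(x|\alpha)\lea\K(x|f(\alpha))+\K(f)$. Part (c) comes from $\E_{\alpha\sim\lambda}[\m(x|\zeta,\alpha)]\lem\m(x|\zeta)$, which is an instance of the coding theorem.

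In the rest of this section, $\tau=(\beta_0,\beta_1,\dots)$ is a sequence of distinct elements of $\IS$, and $b\geq2$ is an integer with $\I(\tau:\ch)\leq b$. We first extract a long sample from $\tau$. The last paragraph of the proof is the known argument that a string with a slow shortest program has information about $\ch$; see \cite{VS17} for this circle of ideas.

\begin{lmm}\label{lmm:sample}
Let $m\in\N$ and $r=\rho(m)+b$. There are $j>m$ and $r_1,r_2\leq r+O(\log r)$ such that
$$x=\big(\beta_i\pre\bb(r_1)\big)_{i<2^j}$$
is a $\bb(r_1)$-sample, a shortest program for $x$ halts by stage $\bb(r_2)$, and $\I(x;\ch)\leq r+O(\log r)$.
\end{lmm}
\begin{proof}
Let $j=\bb(\rho(m)+1)$. Then $j>m$ and $\K(j)\leq\rho(m)+O(\log r)$. Let $\ell_0\geq1$ be the least length at which the first $2^j$ elements of $\tau$ have distinct prefixes. It is computable from $\tau$ and $j$. Let $r_1\geq1$ be least with $\bb(r_1)\geq\ell_0$. Then the entries of $x$ are distinct.

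Since $\bb(r_1-1)<\ell_0$, the string $\omega_{r_1}$ is computable from $\ell_0$, $r_1$ and one more bit. So both $\K(\omega_{r_1}|\tau)$ and $\K(x|\tau)$ are at most $\rho(m)+O(\log r+\log r_1)$. By Lemma \ref{lmm:cons}(a),
$$\max\{\I(\omega_{r_1};\ch),\ \I(x;\ch)\}\leq r+O(\log r+\log r_1).$$
We also have $\I(\omega_{r_1};\ch)\gea r_1-\K(r_1)$. Hence $r_1\leq r+O(\log r)$, and then $\I(x;\ch)\leq r+O(\log r)$.

Fix a shortest program for $x$, and let $r_2\geq1$ be least such that it halts by stage $\bb(r_2)$. The programs that halt, but not by stage $\bb(r_2-1)$, have total weight below $2^{1-r_2}$. They can be enumerated from $r_2$ and $\ch$. Multiplying their weights by $2^{r_2-1}$ and applying the coding theorem gives $\K(x|r_2,\ch)\lea\K(x)-r_2$. Thus $r_2-\K(r_2)\lea\I(x;\ch)$, and $r_2\leq r+O(\log r)$.
\end{proof}

\begin{thr}\label{thr:seq}
There is a constant $d$ with the following property. Let $\tau$ be a sequence of distinct elements of $\IS$ with $\I(\tau:\ch)\leq b$, where $b\geq2$ is an integer. Let $\mu$ be a probability over $\IS$ and $n<m$. Put $r=\rho(m)+b$ and $u=m-\max\{n,\theta(m,\mu)\}$. Then at least $2^n$ of the first $2^m$ elements $\beta$ of $\tau$ satisfy
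$$\D(\beta|\mu)>u-\K(u,\omega_r)-d\log r.$$
\end{thr}
\begin{proof}
Write $\theta=\theta(m,\mu)$. For an integer constant $c_0\geq3$ chosen below, let
$$a=\max\{n,\theta\}+\lceil\log r\rceil+c_0,\qquad v=m-a=u-\lceil\log r\rceil-c_0.$$
If $v<0$, the claim follows from $\D\gea0$ when $d$ is large. So assume $v\geq0$. Take $x,r_1,r_2$ from Lemma \ref{lmm:sample}, and put $\ell=\bb(r_1)$ and $t=\bb(r_2)$. Take $h$ and $\kappa$ from Lemmas \ref{lmm:color} and \ref{lmm:light}.

Given $\ch$, the numbers $\ell$ and $t$ can be described in $O(\log r)$ bits. If $\K(m,\mu|\ch)\leq m$, we compute $v$ and $\kappa$ from $\ell,t,a,m,\langle\mu\rangle$. Otherwise we write down $v$ and $\kappa$ in $O(m)$ bits. In both cases
$$\K(\ell,t,v,\kappa|\ch)=O(\log r+\log a+2^\theta).$$
Suppose that $x$ is $a$-poor in $\kappa$. Then Lemma \ref{lmm:color} gives $2^{a-3}\leq C(a+r+2^\theta)$, with $C$ independent of $c_0$. Since $r+2^\theta\leq2^{a-c_0+1}$, we get
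$$1/8\leq C\big(a2^{-a}+2^{1-c_0}\big).$$
As $a\geq c_0$, this is false for a large enough constant $c_0$, which we now fix.

So at least $2^{a-1}\geq2^n$ of the first $2^{v+a}=2^m$ entries of $x$ have color $\kappa$. By Lemma \ref{lmm:light}, the corresponding elements of $\tau$ have $\D(\beta|\mu)\gea v-\K(\ell,t,v)$. The pair $(u,\omega_r)$ determines $r$ and $v$. Together with $r_1$, $r_2$ and $O(\log r)$ further bits of $\Omega$, it determines $\ell$ and $t$. Hence $\K(\ell,t,v)\leq\K(u,\omega_r)+O(\log r)$, and the theorem follows.
\end{proof}

\begin{cor}\label{cor:freq}
There is a constant $c$ with the following property. Let $\tau,b,\mu,m,r$ be as in Theorem \ref{thr:seq}, let $k\in\N$, and let $u=k+\K(k)+r+c\lceil\log r\rceil$. If $u\leq m-\theta(m,\mu)$, then at least a fraction $2^{-u}$ of the first $2^m$ elements of $\tau$ have $\D(\beta|\mu)>k$. In particular, for fixed $\tau$ and $k$ and all large $m$, this fraction is at least $2^{-\rho(m)-O(\log\rho(m))}$.
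\end{cor}
\begin{proof}
A shortest program for $k$ gives both $k$ and $\K(k)$. So $\K(u,\omega_r)\leq\K(k)+r+O(\log r+\log c)$. Apply Theorem \ref{thr:seq} with $n=m-u$ and a large integer $c$. For fixed $b$ and $k$, the condition on $u$ holds for all large $m$ by Proposition \ref{prp:rho}, and $\rho(m)\to\infty$.
\end{proof}

\section{Outliers in Dynamics}

An encoding $\langle\delta\rangle$ of a continuous map $\delta$ is an infinite program that outputs $\delta(\alpha)$ when given $\alpha$. As in \cite{Eps22b}, $\I((\lambda,\delta):\ch)$ is the infimum of $\I(\langle\langle\lambda\rangle,\langle\delta\rangle\rangle:\ch)$ over all encodings of $\lambda$ and $\delta$.

\begin{thr}[Outliers in Dynamics]\label{thr:dyn}
There is a constant $d$ with the following property. Let $(\lambda,\delta)$ be a dynamical system with $\I((\lambda,\delta):\ch)<\infty$, in which $\lambda$-a.e.\ starting state is aperiodic. For $\lambda$-a.e.\ $\alpha$ there is an integer $b_\alpha\geq2$ such that, for every probability $\mu$ and all $n<m$, at least $2^n$ of the first $2^m$ states $\beta$ in the orbit of $\alpha$ satisfy
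$$\D(\beta|\mu)>u-\K(u,\omega_r)-d\log r,$$
where $u=m-\max\{n,\theta(m,\mu)\}$ and $r=\rho(m)+b_\alpha$. Moreover $\E_{\alpha\sim\lambda}[2^{b_\alpha}]\lem2^{\I((\lambda,\delta):\ch)}$.
\end{thr}
\begin{proof}
Let $\tau_\alpha=(\alpha,\delta(\alpha),\delta^2(\alpha),\dots)$ and $b_\alpha=\max\{2,\lceil\I(\tau_\alpha:\ch)\rceil\}$. This is a Borel function of $\alpha$. Let $\zeta=\langle\langle\lambda\rangle,\langle\delta\rangle\rangle$ be any encoding. A fixed operator computes $\tau_\alpha$ from $\langle\zeta,\alpha\rangle$. By Lemma \ref{lmm:cons},
$$\E_{\alpha\sim\lambda}[2^{b_\alpha}]\lem\E_{\alpha\sim\lambda}\big[2^{\I(\langle\zeta,\alpha\rangle:\ch)}\big]\lem2^{\I(\zeta:\ch)}.$$
Take the infimum over $\zeta$. It follows that $b_\alpha$ is finite almost everywhere, and Theorem \ref{thr:seq} applies to $\tau_\alpha$.
\end{proof}

\begin{cor}\label{cor:old}
Under the same hypotheses, for every real $d>1$ and every computable $\mu$, inequality \eqref{eq:old} holds with $s_\alpha=b_\alpha+O(\log b_\alpha)+\log\K(\mu)+c_d$. The constant $c_d$ depends only on $d$ and $U$.
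\end{cor}
\begin{proof}
We have $u\geq m-n-\theta(m,\mu)$, and
\begin{align*}
\theta(m,\mu)&\leq\log\K(\mu)+O(\log\log(m+2)),\\
\K(u,\omega_r)&\leq\log m+O(\log\log(m+2))+r+O(\log r).
\end{align*}
Also $\log r\leq\log b_\alpha+\log(\rho(m)+1)$, and $\rho(m)=O(\log\log(m+2))$ by Proposition \ref{prp:rho}. The terms of order $\log\log(m+2)$ total at most $(d-1)\log m+c_d$.
\end{proof}

By Jensen's inequality, this $s_\alpha$ also satisfies the expectation bound of \cite{Eps22b}. So Theorem \ref{thr:dyn} contains the main theorem of that paper.

\section{Dynamics with Few Outliers}\label{sec:few}

In this section all deficiencies are taken with respect to $\Un$.

\subsection{Outliers That Are Found Late}

For $k\in\N$, let $V_k=\{\beta:\D(\beta|\Un)>k\}$. Let $V_{k,t}$ be the union of the cylinders $y\IS$ such that $\|y\|\leq t$ and, given $\langle\Un\rangle$, some program shorter than $\|y\|-k$ outputs $y$ within $t$ steps. These sets are computable from $k,t$, and they increase with $t$ from $V_{k,0}=\emptyset$ to $V_k$. Membership in $V_{k,t}$ depends only on the first $t$ bits.

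\begin{lmm}\label{lmm:late}
We have $\Un(V_k)\leq2^{-k-1}$ and $\Un(V_k)\lem2^{-k}\m(k)$. For $r\geq2$,
$$\Un(V_k\setminus V_{k,\bb(r)})\leq2^{-k-\K(k,\omega_r)+O(\log r)}.$$
\end{lmm}
\begin{proof}
The deficiency is an integer or infinite, and $\int2^{\D(\beta|\Un)}\,d\Un\leq\sum_y\m(y|\langle\Un\rangle)\leq1$. This gives the first bound, and also $\sum_k2^k\Un(V_k)\leq1$. The coding theorem then gives the second bound.

For $y\in\Sigma^r$, let $f(k,y)$ be the sum of $2^k\Un(V_{k,t+1}\setminus V_{k,t})$ over those $t$ for which $\Omega_t$ begins with $y$. This function is lower semicomputable given $r$, and its sum over $k$ and $y$ is at most $1$. Hence
$$2^k\Un(V_k\setminus V_{k,\bb(r)})\leq f(k,\omega_r)\lem\m(k,\omega_r|r)\leq2^{-\K(k,\omega_r)+O(\log r)}.\qedhere$$
\end{proof}

\begin{rmk}
Inequality \eqref{eq:old} fails for $d=1$, even for the shift with $\lambda=\mu=\Un$. Otherwise a single integer $s$ would serve as $s_\alpha$ on a set of positive measure. For large $k$, the number $m=k+\lceil\log k\rceil+s+1$ satisfies $m-\log m-s\geq k$. The probability of visiting $V_k$ in the first $2^m$ states is at most $2^m\Un(V_k)\lem2^sk\,\m(k)$. But $\liminf_kk\,\m(k)=0$, since $\m$ is summable.
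\end{rmk}

\begin{rmk}\label{rmk:reals}
Theorem 1 of \cite{Eps23b} asserts that $\sup_m\big(m-\K(m)-\max_{i<2^m}\D(\beta_i|\Un)\big)$ is finite for every sequence of distinct states with finite halting information. Let the $\beta_i$ be independent and uniform, so that these hypotheses hold almost surely. Fix $c\in\N$, and let $m_k=k+\K(k)+c$. By Lemma \ref{lmm:late}, the first $2^{m_k}$ states avoid $V_k$ with probability at least $2^{-O(2^c)}$, uniformly in $k$. So this happens for infinitely many $k$ with positive probability, and then with probability one by the Hewitt--Savage law. Since $\K(m_k)\lea\K(k)+\K(c)$, the supremum is almost surely at least $c-\K(c)-O(1)$. As $c$ is arbitrary, it is almost surely infinite.
\end{rmk}

\subsection{Convergent Orbits}

Let $g$ be computable and strictly increasing, with $g(0)=0$. A \emph{seed} is a tuple $\xi=(z,\eta_0,\eta_1,\dots)$ of elements of $\IS$. Writing $\oplus$ for bitwise addition modulo $2$, put
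$$\beta_i=z\oplus\big(0^{g(i)}1\eta_i\big).$$
The longest common prefix of $\beta_i$ and $z$ has length $g(i)$, so these states are distinct. Let $\lambda$ be the point mass at $\beta_0$, and let $\delta(z)=z$. If the longest common prefix of $\gamma$ and $z$ has length in $[g(i),g(i+1))$, let $\delta(\gamma)=\beta_{i+1}$. The orbit of $\beta_0$ is then $\tau=(\beta_0,\beta_1,\dots)$.

To compute $\ell$ bits of $\delta(\gamma)$, compare the first $g(\ell)$ bits of $\gamma$ and $z$. If they differ, the index $i$ is known. If they agree, $\delta(\gamma)$ begins with $z\pre\ell$. So $\delta$ is continuous, and computable from $\xi$ and $g$. By Lemma \ref{lmm:cons}(b),
\begin{equation}\label{eq:info}
\max\{\I((\lambda,\delta):\ch),\ \I(\tau:\ch)\}\lea\I(\xi:\ch)+\K(g).
\end{equation}

We draw the coordinates of the seed independently from $\Un$. Conditional probabilities given some coordinates are defined everywhere, by integrating over the other coordinates. Each $\beta_i$ is uniform on $\IS$. Given $z$, the $\beta_i$ are independent, and $\beta_i$ is uniform on one half of the cylinder of $z\pre g(i)$. For a level $k$, write $q_i=\Pr(\beta_i\in V_k\mid z)$.

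\begin{lmm}\label{lmm:q}
Let $W=V_k\setminus V_{k,t}$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $g(i)\geq t$, then $\E\big[q_i\cdot[z\notin V_k]\big]\leq\Un(W)$.
\item[(b)] $\Pr\big(z\notin V_k\text{ and }q_i>\varepsilon\text{ for some $i$ with }g(i)\geq t\big)\leq2\,\Un(W)/\varepsilon$.
\end{enumerate}
\end{lmm}
\begin{proof}
Let $z\notin V_k$ and $g(i)\geq t$. The state $\beta_i$ shares its first $t$ bits with $z$, so it is not in $V_{k,t}$. Hence $q_i=\Pr(\beta_i\in W\mid z)$, which gives (a). If also $q_i>\varepsilon$, then $W$ has relative measure above $\varepsilon/2$ in a cylinder containing $z$. The maximal cylinders in which $W$ has relative measure above $\varepsilon/2$ are disjoint, so their total measure is at most $2\,\Un(W)/\varepsilon$.
\end{proof}

\begin{thr}[Vanishing Frequency]\label{thr:zero}
There is a dynamical system with $\I((\lambda,\delta):\ch)<\infty$, where $\lambda$ is a point mass at an aperiodic state, with the following property. For every $k\in\N$ and all large $m$, the fraction of the first $2^m$ states with $\D(\beta|\Un)>k$ is $2^{-\rho(m)\pm O(\log\rho(m))}$. In particular, this fraction tends to $0$.
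\end{thr}
\begin{proof}
The lower bound is Corollary \ref{cor:freq}. It suffices to prove the upper bound for $k=0$. Take $g(i)=i$.

By Lemma \ref{lmm:late} and $\K(\omega_r)\gea r$, there is a constant $c$ with $\Un(V_0\setminus V_{0,\bb(r)})\leq r^c2^{-r}$ for $r\geq2$. Apply Lemma \ref{lmm:q}(b) with $t=\bb(r)$ and $\varepsilon=r^{c+2}2^{-r}$. The resulting probabilities are at most $2r^{-2}$. By the Borel--Cantelli lemma, for almost every $z\notin V_0$ and all large $r$, we have $q_i\leq r^{c+2}2^{-r}$ for all $i\geq\bb(r)$. Taking $r=\rho(m)$, we get for all large $m$
$$\sum_{i<2^m}q_i\leq m+\rho(m)^{c+2}\,2^{m-\rho(m)}.$$

Given $z$, the number of $i<2^m$ with $\beta_i\in V_0$ has mean $\sum_{i<2^m}q_i$ and variance at most $2^m$. It exceeds its mean by $2^{2m/3}$ with probability at most $2^{-m/3}$. Almost surely this happens for only finitely many $m$. Since $\rho(m)=O(\log m)$, the upper bound holds for almost every seed with $z\notin V_0$. These seeds have probability at least $1/2$. By Lemma \ref{lmm:cons}(c), one of them has $\I(\xi:\ch)<\infty$, and \eqref{eq:info} completes the proof.
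\end{proof}

\subsection{A Matching Bound}

\begin{thr}[Optimality]\label{thr:opt}
There is a constant $d$ with the following property. Let $n<m$ and $b\geq2$ be natural numbers, and put $r=\rho(m)+b$ and $u=m-\max\{n,\theta(m,\Un)\}$. There is a dynamical system $(\lambda,\delta)$, where $\lambda$ is a point mass at an aperiodic state with orbit $\tau$, such that
\begin{enumerate}
\item[(a)] $\I((\lambda,\delta):\ch)$ and $\I(\tau:\ch)$ are at most $b+d\log r$;
\item[(b)] fewer than $2^n$ of the first $2^m$ states have $\D(\beta|\Un)>\max\{0,u-\K(u,\omega_r)\}+d\log r$.
\end{enumerate}
\end{thr}

Increasing $b$ by $O(\log r)$ changes $\K(u,\omega_r)$ by $O(\log r)$. So Theorems \ref{thr:seq} and \ref{thr:opt} agree to within $O(\log r)$.

When $n\geq\theta(m,\Un)$, a typical seed works. For smaller $n$ we have to place the seed in an unlikely event without raising its halting information. This step is in the spirit of the coding into random sequences of Ku\v{c}era and G\'acs \cite{Kuc85,Gac86}.

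\begin{proof}
Use the system above, with $g$ from Lemma \ref{lmm:fast}. Write $\theta=\theta(m,\Un)$. By Lemma \ref{lmm:cons}(c), there is an integer constant $c_1$ such that
$$B=\{\xi:\I(\xi:\ch)>c_1\}$$
has probability at most $1/40$. The set $B$ is effectively open relative to $\ch$, because $\ch$ computes $\I(x:y)$. By \eqref{eq:info}, every seed outside $B$ satisfies (a) when $d$ is large.

We use three more constants, chosen in this order. The integer $\theta_0$ is specified in Step 3, and depends only on $U$. Then $\varepsilon=2^{-\theta_0-5}$. Finally, the integer $d_0$ is large in terms of $\varepsilon$. Put
$$j=d_0\lceil\log r\rceil,\qquad k=\max\{0,u-\K(u,\omega_r)\}+j,\qquad S_N=\sum_{i<N}q_i.$$
It suffices to find a seed outside $B$ for which fewer than $2^n$ of the first $2^m$ states lie in $V_k$.

\medskip\noindent\emph{Step 1: expected counts.} We claim that for all $N$,
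\begin{equation}\label{eq:mean}
\E\big[S_N\cdot[z\notin V_k]\big]\leq\varepsilon^2\big(2^n+N2^{-u}\big).
\end{equation}
Let $e$ be the integer $k+\K(k,\omega_r)-u$. A shortest program for $(k,\omega_r)$, together with $e$, determines $(u,\omega_r)$. So
$$\K(u,\omega_r)\lea\K(k,\omega_r)+\K(e)=u-k+e+\K(e)\leq\K(u,\omega_r)-j+e+\K(e).$$
Thus $j\lea e+2\log(|e|+1)$, and $e\geq j/2$ when $d_0$ is large. For $i\geq m$ we have $g(i)\geq\bb(r)$. So Lemmas \ref{lmm:late} and \ref{lmm:q}(a) give
$$\E\big[q_i\cdot[z\notin V_k]\big]\leq2^{-u-j/2+O(\log r)}\leq\varepsilon^22^{-u}.$$

The indices $i<m$ contribute at most $m2^{-k}$ in total. If $r>m/2$, this is at most $2r2^{-j}$. If $r\leq m/2$, then $\K(u,\omega_r)\leq2\log m+m/2+O(\log r)$. Since $u\geq m-n-\log m-1$, we then have
$$m2^{-k}\leq m^42^{-m/2}\,2^{n-j+O(\log r)}.$$
In both cases the contribution is at most $\varepsilon^22^n$ when $d_0$ is large. This proves \eqref{eq:mean}.

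\medskip\noindent\emph{Step 2: the fixed point.} The coding theorem gives $\E[\m(m|z,\ch)]\lem\m(m|\ch)$. For a suitable constant $c_2$, depending only on $U$, there is a $z$ such that
\begin{enumerate}
\item[(i)] $\Pr(B\mid z)\leq1/4$;
\item[(ii)] $\m(m|z,\ch)\leq c_2\m(m|\ch)$;
\item[(iii)] $z\notin V_k$, and $q_i\leq1/2$ for all $i$;
\item[(iv)] $S_{2^u}\leq\varepsilon2^n$ and $S_{2^m}\leq\varepsilon2^{m-u}$.
\end{enumerate}
Indeed, (i) and (ii) each fail with probability at most $1/10$, by Markov's inequality. By Lemma \ref{lmm:q}(b) with $t=0$, condition (iii) fails with probability at most $5\,\Un(V_k)\leq5\cdot2^{-j}$. By \eqref{eq:mean} and $n\leq m-u$, the probability that $z\notin V_k$ and (iv) fails is at most $4\varepsilon$. These probabilities sum to less than $1$. Fix such a $z$.

Suppose that $n\geq\theta$ or $\theta\leq\theta_0$. Then $m-u\leq n+\theta_0$, so $S_{2^m}\leq2^n/4$. Given $z$, the probability that $2^n$ or more of the first $2^m$ states lie in $V_k$ is at most $1/4$. By (i), the required seed exists. From now on assume $n<\theta$ and $\theta>\theta_0$, so that $u=m-\theta$.

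\medskip\noindent\emph{Step 3: one block rarely makes $B$ likely.} For integers $m'\geq w\geq1$, define a block of the seed and a random variable by
$$Y_{m',w}=\big(\eta_i:2^{m'-w}\leq i<2^{m'}\big),\qquad X_{m',w}=\Pr(B\mid z,Y_{m',w}).$$
Let $p_z(m',w)=\Pr(X_{m',w}>1/2\mid z)$.

Fix $w$, and let $m'$ range over one residue class modulo $w$. These blocks are disjoint, and so independent. With $z$ fixed, the variables $X_{m',w}-\Pr(B\mid z)$ are therefore the projections of $[\xi\in B]-\Pr(B\mid z)$ onto mutually orthogonal subspaces of $L^2$. By Bessel's inequality, their variances sum to at most $1/4$. By (i) and Chebyshev's inequality, $p_z(m',w)$ is at most $16$ times the variance of $X_{m',w}$. Summing over the residue classes gives $\sum_{m'}p_z(m',w)\leq4w$.

It follows that the function
$$m'\mapsto\sum_{w=1}^{m'}\frac{p_z(m',w)}{8w^3}$$
has sum at most $1$. It is lower semicomputable from $z$ and $\ch$, uniformly in $z$, since $B$ is effectively open relative to $\ch$. The definition of $\theta$ gives $2^{\theta-1}\lea\K(m|\ch)$. By the coding theorem and (ii),
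$$p_z(m,\theta)\lem\theta^3\m(m|z,\ch)\lem\theta^3\,2^{-2^{\theta-1}}.$$
The constants here do not depend on $\theta_0$, $\varepsilon$ or $d_0$. We choose $\theta_0$ so large that, for $\theta>\theta_0$, this bound implies
\begin{equation}\label{eq:block}
p_z(m,\theta)<2^{-2^{\theta-2}}.
\end{equation}

\medskip\noindent\emph{Step 4: the rest of the seed.} Given $z$, the block $Y_{m,\theta}$ determines the states $\beta_i$ with $2^u\leq i<2^m$. We have $1-q\geq4^{-q}$ for $0\leq q\leq1/2$. So by (iii) and (iv), all these states avoid $V_k$ with probability at least
$$4^{-S_{2^m}}\geq4^{-\varepsilon2^\theta}\geq2^{-2^{\theta-2}}.$$
By \eqref{eq:block}, there is a value of the block for which they all avoid $V_k$ and $X_{m,\theta}\leq1/2$. Fix this value.

The first $2^u$ states do not depend on the block. By (iv), the conditional probability that $2^n$ or more of them lie in $V_k$ is at most $\varepsilon$. The conditional probability of $B$ is at most $1/2$. So some choice of the remaining coordinates avoids both events, and this is the required seed.
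\end{proof}

\section{Independence Postulate}\label{sec:ip}

Levin's Independence Postulate \cite{Lev84,Lev13} is a physical hypothesis. It bounds the mutual information between a mathematically defined sequence and a physically located one by the length of the definition, plus the length of the address, plus a constant. The sequence $\ch$ has a definition of constant length. So, as in \cite{Eps22b}, the postulate gives $\I(\tau:\ch)\lea A$ for a sequence of observations $\tau$ with an $A$-bit address. Corollary \ref{cor:freq} assumes no dynamics, and yields the following.

\medskip\noindent\textbf{Statement.} \textit{Assume the Independence Postulate. Let $\tau$ be a sequence of distinct observations in $\IS$ with an address of $A\geq2$ bits. For every probability $\mu$, every $k\in\N$ and all large $m$, the fraction of the first $2^m$ observations with $\D(\beta|\mu)>k$ is at least}
$$2^{-k-\K(k)-\rho(m)-A-O(\log(\rho(m)+A))}.$$

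By Theorem \ref{thr:zero}, finiteness of $\I(\tau:\ch)$ alone does not keep this fraction bounded away from zero.

\section{Discussion}

The error term in \eqref{eq:old} separates into three costs. The first is the complexity of the level $u$. The second is the information in $\omega_r$, which pays for a resolution at which the states can be told apart. The third is the threshold $\theta(m,\mu)$, which matters only when very few outliers are requested. Theorem \ref{thr:opt} shows that all three are needed, and that together they account for the loss up to $O(\log r)$.

We leave open the exact size of this remaining term. Our matching examples use the uniform measure and uncomputable transition maps. They establish optimality for the class of systems with finite halting information, and we make no such claim for its computable subclass or for each individual measure $\mu$. It would also be interesting to carry the bounds over to computable metric spaces.

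\end{document}
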